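\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Dimension of Optimal Quantizers of Gaussian Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many principal components are used by the best $k$-point approximation, in the 2-Wasserstein distance, of a Gaussian measure on a Hilbert space. When the covariance eigenvalues vary regularly with index $-b$, Luschgy and Pag\`es conjectured that this number is asymptotic to $(2/b)\log k$. By comparing an optimal quantizer with smaller, intermediate quantizers of auxiliary measures, we disprove the conjecture for every $b\ge1$, and in particular for Brownian motion. We also prove an explicit upper bound of order $\log k$, which determines the order of growth.
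\end{abstract}

\section{Introduction and Motivation}

This paper is concerned with the dimension of the subspace spanned by an optimal set of $k$ means, when the underlying distribution is a Gaussian measure on an infinite-dimensional Hilbert space.

The approximation of a stochastic process by finitely many paths is known as functional quantization, and is used for numerical integration on path space~\cite{PP05}. For a Gaussian process, the $k$ optimal paths span the space of the first few principal components~\cite{TLF95,LP02}. Their number, the \emph{critical dimension}, says how far one may truncate the process before solving the k-means problem without losing anything at all. Luschgy and Pag\`es~\cite{LP04,LP14} conjectured that it is asymptotic to $(2/b)\log k$ if the eigenvalues decay like $j^{-b}$. For Brownian motion the prediction is $\log k$.

The question is a natural one from the viewpoint of Canas and Rosasco~\cite{CR12}. They treat both k-means and PCA as ways of approximating a measure in the 2-Wasserstein distance, and they bound the error of a given discrete approximation by passing through an intermediate optimal quantizer of suitably chosen size. Our proof has a loosely similar step. Their discrete approximation comes from a sample. Ours is the optimal quantizer itself, and our intermediate quantizers belong to measures concentrated where the Gaussian has very little mass. This gives access to cells that have no effect on the asymptotic error, but do affect the dimension.

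The results are the following:
\begin{enumerate}[(a)]
\item for every $k\ge2$, we relate the critical dimension, by a two-sided inequality, to a weighted surface area of the Voronoi cells;
\item we prove that the critical dimension is at most $\big(2^{1+1/b}(b+1)/b^2+o(1)\big)\log k$;
\item we prove that it is at least $\big(2/(b-\omega_b)-o(1)\big)\log k$ for some $\omega_b>0$, so that the conjecture is false for every $b\ge1$.
\end{enumerate}

Section~\ref{sec:setup} states the problem precisely, reviews what was known, and closes with an outline of the argument.

\section{Setup and Previous work}\label{sec:setup}

Let $\rho$ be a centered Gaussian measure with full support on an infinite-dimensional separable Hilbert space $\X$. Its covariance $\Lambda$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ with finite sum. We assume that they vary regularly with index $-b$, where $b\ge1$:
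\[
\lim_{j\to\infty}\lambda_{\lceil tj\rceil}/\lambda_j=t^{-b}\qquad\text{for all }t>0.
\]
Brownian motion and the Brownian bridge in $L^2[0,1]$ have $b=2$. An index $b<1$ is excluded by summability.

Regular variation gives $\lambda_j=j^{-b+o(1)}$ and Potter's bound $\lambda_j/\lambda_{m+1}\le C(m/j)^{b+1}$ for $j\le m$~\cite{BGT87}. By dominated convergence,
\begin{equation}\label{eq:rv}
\lim_{m\to\infty}\frac1m\sum_{j=1}^m\psi\Big(\frac{\lambda_j}{\lambda_{m+1}}\Big)=\int_0^1\psi(u^{-b})\,du
\end{equation}
for every continuous $\psi$ on $[1,\infty)$ with $|\psi(t)|\le C(1+\log t)$.

For a finite measure $\mu$, the optimal quantization cost with $k$ points is
\[
\E_k(\mu):=\inf_{1\le|T|\le k}\int\dist(x,T)^2\,d\mu(x).
\]
A set $S$ attaining $\E_k(\rho)$ is called \emph{optimal}. We use the following facts from~\cite{LP02}.
\begin{enumerate}
\item Optimal sets exist and have exactly $k$ points $c_1,\dots,c_k$. Each Voronoi cell $V_i=\{x:\|x-c_i\|=\dist(x,S)\}$ has mass $p_i>0$, and $c_i$ is the mean of $\rho_i:=\rho(\,\cdot\,|V_i)$.
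\item If $S$ is optimal and $d=\dim\spn S$, then $\spn S=\spn(e_1,\dots,e_d)$ for some orthonormal basis with $\Lambda e_j=\lambda_je_j$.
\end{enumerate}
The cells overlap only in hyperplanes, which are null sets. We write $\underline d_k$ and $\overline d_k$ for the smallest and largest value of $d$ among optimal sets of size $k$.

Throughout, $S$ is an optimal set of size $k\ge2$, and
\[
L:=\log k,\qquad \phi(x):=\dist(x,S)^2,\qquad \Delta_k:=\E_k(\rho)-\E_{k+1}(\rho).
\]
Coordinates $x_j$ and $c_{ij}$ refer to the basis $(e_j)$. We identify $\spn(e_1,\dots,e_m)$ with $\RR^m$, and denote the marginal of $\rho$ on it by $\rho^{(m)}$. Asymptotic notation refers to $k\to\infty$. It may depend on $\rho$, but is uniform over optimal sets and their cells.

\subsection{The Dimension Conjecture}

The conjecture of Luschgy and Pag\`es~\cite{LP04,LP14} is that
\begin{equation}\label{eq:conj}
\lim_{k\to\infty}\frac{\underline d_k}{\log k}=\frac2b.
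\end{equation}
The evidence for it is of two kinds.

\subsubsection{Asymptotically optimal quantizers}

In rate-distortion theory, a Gaussian source is encoded by reverse water-filling~\cite{CT06}. One fixes a level $\theta$, ignores the components of variance below $\theta$, and describes each of the others with error $\theta$. Taking $\theta=\lambda_{m+1}$ requires the rate $\frac12\sum_{j\le m}\log(\lambda_j/\theta)\sim bm/2$. A rate of $\log k$ therefore corresponds to $m\sim(2/b)\log k$ components. This calculation gives the correct asymptotics of $\E_k(\rho)$~\cite{LP04}, and quantizers confined to about $(2/b)\log k$ components can be asymptotically optimal~\cite{LP14}.

\subsubsection{Exactly optimal quantizers}

Less is known about true minimizers. For $b>1$, lower bounds on $\underline d_k$ of order $\log k$ are proved in~\cite{LP04,LP14}, with constants not exceeding $2/b$. Numerically optimized quantizers of Brownian motion have dimension close to $\log k$~\cite{PP05,LP14}. From above, $\sum_ip_ic_i=0$ gives $\overline d_k\le k-1$. We are not aware of an earlier upper bound of smaller order, or of an earlier resolution of~\eqref{eq:conj}.

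The difficulty is that a single center can raise the dimension while having a negligible effect on the cost. Asymptotics of $\E_k(\rho)$ cannot detect such a center.

\medskip
\noindent{\bf Structure of this paper}.
Section~\ref{sec:transport} introduces the comparison with intermediate quantizers, and shows that all cells have nearly the same mass on a logarithmic scale. Section~\ref{sec:pca} describes when k-means starts to use a new principal component. The two bounds on the dimension are stated in Section~\ref{sec:rates} and proved in the Appendix.

\section{Optimal transport and intermediate quantizers}\label{sec:transport}

Let $\pi_T$ be a nearest neighbor projection onto a finite set $T$. For a probability measure $\mu$, the cost $\int\dist(x,T)^2d\mu$ equals $W_2(\mu,\pi_T\mu)^2$, and no measure supported in $T$ is closer to $\mu$ than the image measure $\pi_T\mu$ (see~\cite[Lemmas 3.1 and 3.2]{CR12}, and earlier~\cite{P82a,GL00}). Thus $\E_M(\mu)$ is the squared $W_2$ distance from $\mu$ to the measures with at most $M$ atoms.

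We need two comparisons. The first says that an optimal set for $\rho$ serves any measure dominated by a multiple of $\rho$ almost as well as a smaller quantizer designed for that measure.

\begin{lemma}\label{lem:inter}
Let $m\ge d$, and let $\mu$ be a measure on $\RR^m$ with $\mu\le K\rho^{(m)}$. For every integer $M\ge1$,
\[
\int\phi\,d\mu\le\E_M(\mu)+KM\Delta_k.
\]
\end{lemma}
\begin{proof}
For $T\subset\RR^m$ with $|T|\le M$, we have
\[
\phi(x)\le\dist(x,T)^2+\sum_{y\in T}\big(\phi(x)-\|x-y\|^2\big)_+.
\]
Each summand depends only on the first $m$ coordinates of $x$. Its $\rho$-integral is the saving obtained by adding $y$ to $S$, which is at most $\Delta_k$.
\end{proof}

The second comparison bounds the cost of the intermediate quantizer by transporting it from a Gaussian.

\begin{lemma}\label{lem:contr}
If $\mu$ is a probability measure proportional to $e^{-U}\rho^{(m)}$, with $U:\RR^m\to\RR$ convex, then $\E_M(\mu)\le\E_M(\rho^{(m)})$ for all $M$.
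\end{lemma}
\begin{proof}
Caffarelli's contraction theorem~\cite{C00} (see also~\cite{KM12}) states that the optimal transport map from any nondegenerate Gaussian measure, not necessarily isotropic, to a probability measure with log-concave density relative to it is $1$-Lipschitz. If $F$ is this map, then $\dist(F(x),F(T))\le\dist(x,T)$ for every finite set $T$.
\end{proof}

\subsection{Bounds on the cells}

The next lemma is proved by adding or deleting one center. In finite dimension, this method is used in~\cite{GLP12}.

\begin{lemma}\label{lem:cells}
There is $C=C(\rho)$ such that, for all large $k$ and all $i\ne l$,
\[
\Delta_k\le\frac Ck,\qquad L^{-C}\le kp_i\le L^C,\qquad \sum_j\frac{c_{ij}^2}{\lambda_j}\le3L,\qquad \|c_i-c_l\|\ge L^{-C}.
\]
\end{lemma}
\begin{proof}
Delete $c_i$ and send its cell to $c_l$. Since $c_i$ is the mean of $\rho_i$, this shows that
\begin{equation}\label{eq:delete}
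\Delta_{k-1}\le p_i\|c_i-c_l\|^2.
\end{equation}
We have $\sum_ip_i\|c_i\|^2\le\tr\Lambda$, so the two smallest terms add up to at most $2\tr\Lambda/k$. Label them $i,l$ with $p_i\le p_l$. Then~\eqref{eq:delete} gives $\Delta_{k-1}\le4\tr\Lambda/k$. This holds for every $k$, and proves the first claim.

Next let $V_i$ be a cell of largest mass, so that $\KL(\rho_i\|\rho)=\log(1/p_i)\le L$. As $\rho$ is a product measure, the relative entropies of the coordinate marginals add up to at most $L$. One of them, with index $j\le\lceil50L\rceil$, is at most $1/50$. By Pinsker's inequality, the laws of $x_j$ under $\rho_i$ and $\rho$ differ by at most $1/10$ on every set. An interval of length $\sqrt{\lambda_j}$ has mass less than $2/5$ under the latter. Hence, for one choice of sign,
\[
\rho_i\big(\pm(x_j-c_{ij})\ge\tfrac12\sqrt{\lambda_j}\big)\ge\tfrac14.
\]
On this event, a new center at $c_i\pm\frac12\sqrt{\lambda_j}\,e_j$ saves at least $\lambda_j/4$. Therefore
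\[
\Delta_k\ge\tfrac1{16}\,\lambda_{\lceil50L\rceil}\max_ip_i.
\]
This yields both $\max_ip_i\le L^{O(1)}/k$ and $\Delta_k\ge L^{-O(1)}/k$.

By Jensen's inequality, $e^{\langle v,c_i\rangle}\le p_i^{-1}e^{\langle v,\Lambda v\rangle/2}$ for all $v$. Optimizing over $v$ gives $\sum_jc_{ij}^2/\lambda_j\le2\log(1/p_i)$. If $p$ is the smallest mass, \eqref{eq:delete} now gives $\Delta_{k-1}\le8\lambda_1p\log(1/p)$, so $p\ge L^{-O(1)}/k$. The second and third claims follow. The last follows from~\eqref{eq:delete} and the bounds on $\Delta_{k-1}$ and $p_i$.
\end{proof}

\section{k-means and principal components}\label{sec:pca}

Suppose that a center is moved slightly into an unused direction. It moves away from the mean of its cell, which is a loss. Points near the boundary can now choose their center using the new coordinate, which is a gain. This section quantifies the balance. The second variation of the k-means cost goes back to Pollard~\cite{P82b}, and an analogous threshold governs the splitting of soft clusters in~\cite{RGF90}.

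We work in $\RR^m$ for any $m>d$. Let $f$ be the density of $\rho^{(m)}$, and define a measure on the boundary of $V_i$, together with its normalized total mass, by
\[
\beta_i:=\sum_{l\ne i}\frac{f\,\mathcal H^{m-1}|_{V_i\cap V_l}}{\|c_i-c_l\|},\qquad \kappa_i:=\frac{\beta_i(\RR^m)}{p_i}.
\]
Here $\mathcal H^{m-1}$ is surface measure. The cells are cylinders over $\RR^d$, so $\kappa_i$ does not depend on $m$.

\begin{lemma}\label{lem:stab}
For every cell, every $v\in\RR^m$ and every $t\ge0$,
\begin{align}
\int\langle v,x-c_i\rangle^2\,d\beta_i(x)&\le p_i\|v\|^2,\label{eq:hess}\\
\rho\big(\|x-c_i\|^2\le\phi(x)+t\big)&\le p_i\,e^{\kappa_it/2}.\label{eq:growth}
\end{align}
\end{lemma}
\begin{proof}
For $l\ne i$, let $A_l(x)=\|x-c_i\|^2-\|x-c_l\|^2$, an affine function with gradient of norm $2\|c_i-c_l\|$. Put $G=\max_{l\ne i}A_l$. Then $V_i=\{G\le0\}$ and $\|x-c_i\|^2-\phi=G_+$. The hyperplanes $\{A_l=0\}$ are distinct, because reflection in $\{A_l=0\}$ sends $c_i$ to $c_l$. Consequently $G=A_l$ in a neighborhood of $\mathcal H^{m-1}$-almost every point of $V_i\cap V_l$.

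By the coarea formula, the law of $G$ has density
\[
t\mapsto\sum_{l\ne i}\frac1{2\|c_i-c_l\|}\int_{\{G=A_l=t\}}f\,d\mathcal H^{m-1}.
\]
By dominated convergence this is continuous at $0$, where it equals $p_i\kappa_i/2$. Since $G$ is convex, $t\mapsto\log\rho(G\le t)$ is concave by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{P73}. It lies below its tangent at $0$, which is~\eqref{eq:growth}.

Now replace $c_i$ by $c_i+\eta v$ with $\eta>0$, and put $\Xi(x)=2\eta\langle v,x-c_i\rangle-\eta^2\|v\|^2$. Optimality of $S$ gives $\int(\Xi-G)_+\,d\rho\le\int(-G)_+\,d\rho$. The function
\[
R(a,t):=(a-t)_+-(-t)_+-a\mathbf 1_{t\le0}
\]
is nonnegative, positively homogeneous of degree one, and satisfies $\int_\RR R(a,t)\,dt=a^2/2$. As $\int_{V_i}\Xi\,d\rho=-\eta^2p_i\|v\|^2$, we obtain
\[
\eta^{-2}\int R(\Xi,G)\,d\rho\le p_i\|v\|^2.
\]
On the region $\{G=A_l\}$ write $x=z+\eta t\nu/(2\|c_i-c_l\|)$, where $A_l(z)=0$ and $\nu=(c_l-c_i)/\|c_l-c_i\|$. Then $G(x)=\eta t$, and $\Xi(x)/\eta\to2\langle v,z-c_i\rangle$ as $\eta\to0$. By Fatou's lemma, the lower limit of the left-hand side is at least
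\[
\sum_{l\ne i}\frac1{2\|c_i-c_l\|}\int_{V_i\cap V_l}2\langle v,z-c_i\rangle^2f(z)\,d\mathcal H^{m-1}(z).
\]
This proves~\eqref{eq:hess}.
\end{proof}

The number $1/\kappa_i$ acts as a water level belonging to the single cell $V_i$. The dimension is governed by the lowest of these levels.

\begin{theorem}\label{th:threshold}
For every optimal set of size $k\ge2$, with $d=\dim\spn S$,
\[
\lambda_{d+1}\le\min_i\frac1{\kappa_i}\le2\lambda_d.
\]
\end{theorem}
\begin{proof}
Take $v=e_{d+1}$ in~\eqref{eq:hess}. We have $c_{i,d+1}=0$, and $\beta_i$ has the Gaussian law of variance $\lambda_{d+1}$ as a factor in this coordinate. Hence $\lambda_{d+1}\kappa_i\le1$.

For the other inequality, apply the divergence theorem on $V_i$ to $fe_d$. Since $\partial_df=-x_df/\lambda_d$,
\[
\frac{p_ic_{id}}{\lambda_d}=\sum_{l\ne i}\beta_i(V_i\cap V_l)\,(c_{id}-c_{ld}).
\]
Choose $i$ maximizing $|c_{id}|$. The maximum is positive because $e_d\in\spn S$, and we get $1/\lambda_d\le2\kappa_i$.
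\end{proof}

\section{Growth rates}\label{sec:rates}

By Theorem~\ref{th:threshold}, an upper bound on the dimension follows if no cell has a low water level, and a lower bound follows if some cell does. We start with the upper bound, whose proof looks at one cell at a time.

\subsection{A logarithmic upper bound}

By~\eqref{eq:hess}, the normalized boundary measure of $V_i$ has second moment at most $1/\kappa_i$ in every direction. If $\kappa_i$ is large, the cell is thin in many directions, and its mass falls below the bound of Lemma~\ref{lem:cells}.

\begin{theorem}\label{th:upper}
If the eigenvalues of $\rho$ vary regularly with index $-b$, $b\ge1$, then
\[
\limsup_{k\to\infty}\frac{\overline d_k}{\log k}\le2^{1/b}\cdot\frac{2(b+1)}{b^2}.
\]
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:upper}.\end{proof}

\subsection{Failure of the dimension conjecture}

The following heuristic motivates the lower bound, and is not used in its proof. In high-resolution quantization in $\RR^m$, the squared radius of a cell near $x$ is proportional to $f(x)^{-2/(m+2)}$~\cite{GL00}. A Gaussian density is about $e^{m/2}$ times larger at the origin than at a typical point. The inner cells should therefore be smaller than typical cells by a constant factor, however large $m$ is. The calculation behind~\eqref{eq:conj} accounts only for typical cells.

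To reach the inner cells, we suppose that $S\subset\RR^m$ with $m$ slightly larger than $(2/b)\log k$. We apply $\pi_S$ to the Gaussian $Q_0\propto e^{-g\|x\|^2/2}\rho^{(m)}$, and to the Gaussian $Q_\eps$ obtained from $Q_0$ by adding a little white noise. The proof has four parts.
\begin{enumerate}[a)]
\item An intermediate quantizer for $Q_0$ bounds $W_2(Q_0,\pi_SQ_0)$ from above.
\item A second intermediate quantizer, obtained by transport, bounds the number of centers of small norm.
\item This count bounds from below both the entropy within the cells and $W_2(Q_\eps,\pi_SQ_\eps)$.
\item The cells then grow too quickly under the added noise to satisfy~\eqref{eq:growth}.
\end{enumerate}

\begin{theorem}\label{th:lower}
For every $b\ge1$ there is $\omega_b\in(0,1)$ such that, if the eigenvalues of $\rho$ vary regularly with index $-b$, then
\[
\liminf_{k\to\infty}\frac{\underline d_k}{\log k}\ge\frac2{b-\omega_b}>\frac2b.
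\]
One may take $\omega_2=2\cdot10^{-5}$.
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:lower}.\end{proof}

Together, the two theorems show that every optimal set has dimension $\Theta(\log k)$, and that~\eqref{eq:conj} fails for every measure in the class. For Brownian motion, where the conjectured limit is $1$, they give
\[
1+10^{-5}\le\liminf_{k\to\infty}\frac{\underline d_k}{\log k}\le\limsup_{k\to\infty}\frac{\overline d_k}{\log k}\le\frac3{\sqrt2}.
\]
In particular, projecting onto $(1+o(1))(2/b)\log k$ principal components before solving the k-means problem is strictly suboptimal for all large $k$. This is compatible with the asymptotic optimality proved in~\cite{LP14}, since $Q_0$ concentrates on a region whose $\rho$-mass is exponentially small in $m$.

Finally, these bounds do not determine the correct constant, nor whether $\underline d_k/\log k$ converges. We have not optimized $\omega_b$. The factor $2^{1/b}$ in Theorem~\ref{th:upper} comes entirely from the factor $2$ in Theorem~\ref{th:threshold}, and any improvement of the latter would carry over.

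\appendix

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Fix $a>2(b+1)/b^2$, and put $m=\lceil aL\rceil$ and $\theta=\lambda_{m+1}$. We claim that, for large $k$, every cell has $\kappa_i<1/\theta$. Given the claim, Theorem~\ref{th:threshold} yields $\lambda_d>\lambda_{m+1}/2$. Regular variation and monotonicity then give $d\le(2^{1/b}+o(1))m$, and the theorem follows by letting $a$ decrease to $2(b+1)/b^2$.

By Lemma~\ref{lem:cells}, each unit normal $\nu=(c_l-c_i)/\|c_l-c_i\|$ satisfies $\sum_j\nu_j^2/\lambda_j\le L^{O(1)}$. So there is an integer $J\le L^{O(1)}$ such that $\sum_{j>J}\nu_j^2\le\lambda_JL^{O(1)}\le1/2$ for all these normals. Hence
\begin{equation}\label{eq:normal}
\sum_{j\le J}|\nu_j|\ge\tfrac12.
\end{equation}
We use Lemma~\ref{lem:stab} in a space $\RR^n$ with $n>\max(d,m,J)$, and $f$ denotes the density of $\rho^{(n)}$. No estimate below depends on $n$.

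Suppose that $\kappa_i\ge1/\theta$, and let
\[
U(x)=\frac12\sum_{j\le m}\Big(\frac1\theta-\frac1{\lambda_j}\Big)(x_j-c_{ij})^2.
\]
By~\eqref{eq:hess}, each $(x_j-c_{ij})^2$ has mean at most $\theta$ under the probability measure $\beta_i/(p_i\kappa_i)$. Jensen's inequality gives
\begin{equation}\label{eq:below}
\int e^{-U}d\beta_i\ge\frac{p_i}\theta\exp\Big(-\frac12\sum_{j\le m}\Big(1-\frac\theta{\lambda_j}\Big)\Big).
\end{equation}

To bound the same integral from above, complete the squares to write $e^{-U}f=Z\tilde f$. Here $\tilde f$ is a product Gaussian density with variances $\min(\theta,\lambda_j)$, and $Z\le\prod_{j\le m}(\theta/\lambda_j)^{1/2}$. Almost every line parallel to $e_j$ meets the boundary of the convex set $V_i$ in at most two points. Projecting along $e_j$, and bounding the $j$-th factor of $\tilde f$ by its maximum, we get
\[
\int_{\partial V_i}|\nu_j|\,\tilde f\,d\mathcal H^{n-1}\le\frac2{\sqrt{2\pi\min(\theta,\lambda_j)}}.
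\]
Sum over $j\le J$, and use~\eqref{eq:normal} and $\|c_i-c_l\|\ge L^{-C}$. The result is
\[
\int e^{-U}d\beta_i\le L^{O(1)}\prod_{j\le m}(\theta/\lambda_j)^{1/2}.
\]
Comparing with~\eqref{eq:below} and using~\eqref{eq:rv},
\[
\log\frac1{p_i}\ge\frac12\sum_{j\le m}\Big(\log\frac{\lambda_j}\theta-1+\frac\theta{\lambda_j}\Big)-O(\log L)
=\Big(\frac{ab^2}{2(b+1)}+o(1)\Big)L,
\]
because $\int_0^1(-b\log u-1+u^b)\,du=b^2/(b+1)$. The coefficient of $L$ exceeds $1$. For large $k$ this contradicts Lemma~\ref{lem:cells}, which proves the claim. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We write $\av a_j=\frac1m\sum_{j\le m}a_j$, and denote discrete and differential entropy by $H$ and $h$. The following standard facts are used; see~\cite{CT06} for the first three and~\cite{LV07} for the last.
\begin{enumerate}[(i)]
\item \emph{Gibbs' inequality.} For probability measures $\mu,\nu$ and a function $u\ge0$, we have $\KL(\mu\|\nu)\ge-\int u\,d\mu-\log\int e^{-u}d\nu$. Likewise, $H(Y)\le\EE u(Y)+\log\sum_ye^{-u(y)}$ if $Y$ takes finitely many values.
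\item \emph{Maximum entropy.} In $\RR^m$, $h(X)\le\frac m2\log(2\pi e\,\EE\|X\|^2/m)$.
\item \emph{Entropy power inequality.} If $h(X|Y)=\frac m2\log(2\pi e\sigma)$ and $\xi$ is a standard Gaussian vector independent of $(X,Y)$, then $h(X+\sqrt\eps\,\xi\,|\,Y)\ge\frac m2\log(2\pi e(\sigma+\eps))$. This conditional form follows from the usual one by convexity of $t\mapsto\log(e^t+\eps)$.
\item \emph{Gr\"unbaum's inequality.} A log-concave probability measure gives mass at least $1/e$ to every closed half-space containing its mean.
\end{enumerate}
We also need Shannon's random coding bound, for variances that are allowed to change with the dimension.

\begin{lemma}\label{lem:shannon}
Fix $N,\zeta,C>0$. Let $Q$ be a centered product Gaussian measure on $\RR^m$ with variances $0<v_j\le m^C$. If $\frac2m\log M\ge\av\log_+(v_j/N)+\zeta$, then $\E_M(Q)\le mN+o(m)$ as $m\to\infty$.
\end{lemma}
\begin{proof}
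Write $X=Y+Y'\sim Q$, where $Y,Y'$ are independent centered product Gaussian vectors with variances $(v_j-N)_+$ and $\min(v_j,N)$. The law of $(X,Y)$ has density $e^\iota$ with respect to the product of its marginals, where
\[
\iota=\frac12\sum_{v_j>N}\Big(\log\frac{v_j}N+\frac{X_j^2}{v_j}-\frac{(X_j-Y_j)^2}N\Big).
\]
Fix $\eta>0$. By chi-square tail bounds, the event
\[
B=\{\|X-Y\|^2\le m(N+\eta),\ \iota\le\log M-\zeta m/4\}
\]
fails with exponentially small probability. Put $\alpha=e^{\zeta m/4}/M\le1$ and $w(x)=\PP(B\,|\,X=x)$. An independent copy of $Y$ lies within squared distance $m(N+\eta)$ of $x$ with probability at least $\alpha w(x)$. The probability that none of $M-1$ copies does is at most
\[
(1-\alpha w(x))^{M-1}\le1-w(x)+e^{-\alpha(M-1)},
\]
whose $Q$-average is exponentially small. Take these copies, together with the origin, as the quantizer. By the Cauchy--Schwarz inequality and $\EE\|X\|^4\le m^{O(1)}$, its expected cost is at most $m(N+\eta)+o(1)$. Since $\eta$ is arbitrary, the lemma follows.
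\end{proof}

\subsection*{Choice of parameters}

For $g>0$, define
\[
s=\int_0^1\frac g{u^b+g}\,du,\qquad \bar s=\int_0^1\log(1+gu^{-b})\,du.
\]
Integration by parts gives $\bar s=\log(1+g)+bs$, so $s\le\bar s\le g+bs$. As $g\to0$ we have $s\to0$, while $s/g\to\int_0^1u^{-b}du=\infty$ because $b\ge1$. We can therefore fix $g$, depending only on $b$, such that
\begin{equation}\label{eq:param}
\bar s\le\frac1{10},\qquad \eps:=\sqrt{g\bar s}\le\frac s{100}.
\end{equation}
In particular, $g\le10^{-4}s$ and $gs\le\eps^2$. We prove the theorem with $\omega=s/4$. For $b=2$ we have $s=\sqrt g\arctan(1/\sqrt g)$, and the choice $\sqrt g=7\cdot10^{-5}$ satisfies~\eqref{eq:param} and gives $\omega>2\cdot10^{-5}$.

Let $m=\lceil2L/(b-\omega)\rceil$. Suppose, for a contradiction, that for infinitely many $k$ there is an optimal set with $d\le m$. All limits below are along these $k$.

Dilate the space so that $\lambda_{m+1}=1$, keeping the same notation. From now on we work in $\RR^m$ and write $\rho$ for $\rho^{(m)}$. The dilation factor is $m^{O(1)}$. Thus Lemma~\ref{lem:cells} and Theorem~\ref{th:threshold} give, for $j\le m$ and all $i$,
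\begin{equation}\label{eq:scaled}
1\le\lambda_j\le m^{O(1)},\quad \|c_i\|\le m^{O(1)},\quad p_i=e^{-L+o(m)},\quad \Delta_k\le e^{-L+o(m)},\quad \kappa_i\le1.
\end{equation}
Put $q_j=\lambda_j/(1+g\lambda_j)$ and $r=1/(b+1)\le1/2$. We have $2L/m\to b-\omega$ and, by~\eqref{eq:rv},
\[
\av\log\lambda_j\to b,\quad \av\log q_j\to b-\bar s,\quad \av gq_j\to s,\quad \av\frac{q_j}{\lambda_j}\to1-s,\quad \av\frac1{\lambda_j}\to r.
\]

Let $Q_0=Z_0^{-1}e^{-g\|x\|^2/2}\rho$ be the centered Gaussian measure with variances $q_j$, so that $Z_0=e^{-m\bar s/2+o(m)}$. Take $X_0\sim Q_0$ and an independent standard Gaussian vector $\xi$, and set $X_\eps=X_0+\sqrt\eps\,\xi$, with law $Q_\eps$. For $t\in\{0,\eps\}$, let $Y_t=\pi_S(X_t)$, and define $\Phi_t$, $P_t$ and $\sigma_t$ by
\[
\Phi_t=\frac{\EE\phi(X_t)}m=\frac{W_2(Q_t,\pi_SQ_t)^2}m,\qquad P_t=\frac{\EE\|Y_t\|^2}m,\qquad h(X_t|Y_t)=\frac m2\log(2\pi e\sigma_t).
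\]
We will compare $\Phi_t$ and $\sigma_t$ with the constants
\[
N_t=\exp(\omega-s+rt)\in[e^{-s},1].
\]

\subsection*{a) The cost under $Q_0$}

We show that
\begin{equation}\label{eq:parta}
\Phi_0\le N_0+o(1).
\end{equation}
Fix a small $\zeta>0$, and let $B=\{g\|x\|^2\ge m(s-\zeta)\}$. Since $gq_j\le1$, the complement of $B$ has exponentially small $Q_0$-mass. On that complement $\phi\le m^{O(1)}$, so its contribution to $\Phi_0$ tends to zero.

We apply Lemma~\ref{lem:inter} to the restriction of $Q_0$ to $B$, with
\[
K=\exp\Big(\frac m2(\bar s-s+\zeta)+o(m)\Big),\qquad M=\Big\lceil\exp\Big(\frac m2(b-\omega-\bar s+s-2\zeta)\Big)\Big\rceil.
\]
By~\eqref{eq:scaled}, $KM\Delta_k\to0$, and therefore $m\Phi_0\le\E_M(Q_0)+o(1)$.

Put $N=N_0e^{3\zeta}$. Since $N_0=e^{-3s/4}<1/(1+g)$, for small $\zeta$ we have $N\le1/(1+g)\le q_j$ for all $j\le m$. Hence
\[
\av\log_+(q_j/N)\to b-\bar s-\omega+s-3\zeta.
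\]
Lemma~\ref{lem:shannon} gives $\E_M(Q_0)\le mN+o(m)$. Letting $\zeta\to0$ proves~\eqref{eq:parta}.

\subsection*{b) Counting the centers of small norm}

Let $\Theta=\sum_ie^{-g\|c_i\|^2/2}$. We show that
\begin{equation}\label{eq:partb}
\frac2m\log\Theta\le b-\omega-\bar s+g+2\eps^2+o(1).
\end{equation}
Consider the convex function
\[
U(x)=\frac12\big(\|x\|^2-\phi(x)\big)_+=\max\Big\{0,\ \max_i\Big(\langle x,c_i\rangle-\frac{\|c_i\|^2}2\Big)\Big\},
\]
and the probability measure $\mu=Z^{-1}e^{-gU}\rho$. If $x\in V_i$ and $\langle c_i,x-c_i\rangle\le0$, then $U(x)\le\|c_i\|^2/2$. The measure $\rho_i$ is log-concave with mean $c_i$, so (iv) gives
\begin{equation}\label{eq:grun}
Z\ge e^{-1}\sum_ip_ie^{-g\|c_i\|^2/2}\ge e^{-L+o(m)}\,\Theta.
\end{equation}
On the other hand, $\|x\|^2-2U\le\phi$, so by Jensen's inequality
\begin{equation}\label{eq:jensen}
\frac{Z_0}Z=\int e^{-g(\|x\|^2-2U)/2}\,d\mu\ge\exp\Big(-\frac g2\int\phi\,d\mu\Big).
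\end{equation}

It remains to bound $\int\phi\,d\mu$. From $0\le U\le\|x\|^2/2$ we get $Z\ge Z_0$ and $\mu\le Z_0^{-1}\rho$. Take $M=\lceil\exp(\frac m2(b-\frac32\bar s))\rceil$. Since $\omega\le\bar s/4$, we have $Z_0^{-1}M\Delta_k\to0$. Lemmas~\ref{lem:inter} and~\ref{lem:contr} then give
\[
\int\phi\,d\mu\le\E_M(\mu)+o(1)\le\E_M(\rho)+o(1).
\]
For $N=1+2\bar s$, equation~\eqref{eq:rv}, concavity of $y\mapsto y^{1/b}$ and $\bar s\le1/10$ yield
\[
\av\log_+(\lambda_j/N)\to bN^{-1/b}\le b-\Big(1-\frac1N\Big)\le b-\frac53\bar s.
\]
So Lemma~\ref{lem:shannon} applies, and $\int\phi\,d\mu\le m(1+2\bar s)+o(m)$. Inserting this in~\eqref{eq:jensen} gives $\frac2m\log Z\le-\bar s+g+2\eps^2+o(1)$. With~\eqref{eq:grun}, this proves~\eqref{eq:partb}.

\subsection*{c) The entropy within the cells}

The quantities $\Phi_t,P_t,\sigma_t$ stay bounded as $k\to\infty$. Indeed, $\Phi_0$ is bounded by~\eqref{eq:parta}, and
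\[
\Phi_\eps\le\frac{\EE\|X_\eps-Y_0\|^2}m=\Phi_0+\eps,\qquad P_t\le2\Phi_t+2\Big(\frac1g+t\Big),\qquad \sigma_t\le\Phi_t,
\]
where the last inequality is (ii) applied to $X_t-Y_t$. Pass to a subsequence along which all of them converge. \emph{From here on, the same symbols denote their limits.} We show that
\begin{equation}\label{eq:partc}
\sigma_0\ge N_0e^{-16\eps^2},\qquad \Phi_\eps\ge N_\eps-16\eps^2.
\end{equation}

Since $Y_t$ is a function of $X_t$, we have $h(X_t|Y_t)=h(X_t)-H(Y_t)$. By (i), $H(Y_t)\le\frac g2\EE\|Y_t\|^2+\log\Theta$. Moreover, $h(X_t)=\frac m2\av\log(2\pi e(q_j+t))$, and
\[
\log(q_j+t)\ge\log q_j+\log\Big(1+\frac t{\lambda_j}\Big)\ge\log q_j+\frac t{\lambda_j}-\frac{\eps^2}2.
\]
Combining these with~\eqref{eq:partb}, we find that $\sigma_t>0$ and
\begin{equation}\label{eq:c1}
\log\sigma_t\ge\omega+rt-g(P_t+1)-\tfrac52\eps^2.
\end{equation}

To eliminate $P_t$, put $a=1-2g$ and use the identity
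\[
\|x-ay\|^2=a\|x-y\|^2+(1-a)\|x\|^2-a(1-a)\|y\|^2.
\]
We have $h(X_t|Y_t)\le h(X_t-aY_t)$ and $\EE\|X_t\|^2/m\to s/g+t$. So (ii) gives
\[
\sigma_t\le a\Phi_t+2(s+gt)-2agP_t.
\]
Since $1+2g\le1/a\le1+3g$ and $t\le s/100$, it follows that
\begin{equation}\label{eq:c2}
gP_t\le\frac{\Phi_t}2+\frac{s+gt}a-\frac{\sigma_t}{2a}\le s+\frac{\Phi_t-\sigma_t}2-g\sigma_t+4\eps^2.
\end{equation}
Let $z=\log(N_t/\sigma_t)$. Equations~\eqref{eq:c1} and~\eqref{eq:c2} together say that
\[
z\le\tfrac12(\Phi_t-\sigma_t)+g(1-\sigma_t)+\tfrac{13}2\eps^2.
\]

Assume now that $\Phi_t\le N_t$. Then $z\ge0$, and
\[
\Phi_t-\sigma_t\le N_t(1-e^{-z})\le z,\qquad 1-\sigma_t\le\log(1/\sigma_t)\le z+s.
\]
Hence $(\frac12-g)z\le\frac{15}2\eps^2$, and so $z\le16\eps^2$.

For $t=0$ the assumption holds by~\eqref{eq:parta}, which proves the first half of~\eqref{eq:partc}. For $t=\eps$, either $\Phi_\eps>N_\eps$, or the assumption holds and $\Phi_\eps\ge\sigma_\eps\ge N_\eps-16\eps^2$. This proves the second half.

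\subsection*{d) Growth of the cells under noise}

Let $u_i(x)=\frac12(\|x-c_i\|^2-\phi(x))\ge0$. Because $\kappa_i\le1$, equation~\eqref{eq:growth} gives $\rho(u_i\le\tau)\le p_ie^\tau$ for all $\tau\ge0$. Consequently
\[
\int e^{-(1+1/m)u_i}\,d\rho=\Big(1+\frac1m\Big)\int_0^\infty e^{-(1+1/m)\tau}\rho(u_i\le\tau)\,d\tau\le(m+1)p_i.
\]
Let $\mu_i$ be the law of $X_\eps$ given $Y_0=c_i$. By (i) and~\eqref{eq:scaled},
\begin{equation}\label{eq:dv}
\KL(\mu_i\|\rho)\ge L-o(m)-\Big(1+\frac1m\Big)\int u_i\,d\mu_i.
\end{equation}
Average~\eqref{eq:dv} over the law of $Y_0$ and multiply by $2/m$. The right-hand side converges to
\[
b-\omega-(\Phi_0+\eps-\Phi_\eps).
\]
The left-hand side equals
\[
\av\log(2\pi\lambda_j)+\av\frac{q_j+\eps}{\lambda_j}-\frac2m\,h(X_\eps|Y_0),
\]
and by (iii) its upper limit is at most $b-s+r\eps-\log(\sigma_0+\eps)$. Therefore
\begin{equation}\label{eq:partd}
\log(\sigma_0+\eps)\le\log N_0+(1+r)\eps+\Phi_0-\Phi_\eps.
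\end{equation}

We estimate both sides using~\eqref{eq:parta} and~\eqref{eq:partc}. Since $N_0\ge e^{-s}>0.9$,
\[
\log(\sigma_0+\eps)\ge\log(N_0+\eps)-16\eps^2\ge\log N_0+\frac\eps{N_0}-17\eps^2.
\]
Since $N_\eps\ge N_0(1+r\eps)$,
\[
\Phi_0-\Phi_\eps\le N_0-N_\eps+16\eps^2\le-N_0r\eps+16\eps^2.
\]
Substituting in~\eqref{eq:partd} and dividing by $\eps$, we arrive at
\[
(1-N_0)\Big(\frac1{N_0}-r\Big)\le33\,\eps.
\]
Here $1/N_0-r\ge1/2$, and $1-N_0=1-e^{-3s/4}\ge0.72\,s$ because $s\le1/10$. The left-hand side is thus at least $0.36\,s$. By~\eqref{eq:param}, the right-hand side is at most $0.33\,s$.

This contradiction shows that $\underline d_k>2\log k/(b-\omega)$ for all large $k$. \qed

\end{document}
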